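# How Far Can an Instability Curve Fall? Convex Shrinkage in Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instability curve records the prediction error of a shrinkage method as increasing amounts of noise are added to the responses. Such curves are expected to rise, and a fall has been proposed as grounds for rejecting a method. We determine when a fall is possible and how deep it can be. The setting is least squares with a fixed convex penalty having a unique minimizer, normal covariates with any covariance, and normal errors. The conclusions hold for large $n$, with the prediction error within a bounded multiple of the noise level. Let $p=\lfloor\phi n\rfloor$. If $\phi\le4/5$, no curve falls. If $4/5<\phi\le1$, some curves fall, but by less than 10%. If $\phi>1$, adding noise can remove almost half of the root mean squared prediction error, and never more than half. We give the worst-case ratio for every $\phi$.

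We also examine tuning. For $p\le n$, a square-root loss removes every fall. For $\phi>1$, a fall of almost one half can survive the optimal choice of the decay parameter from any grid of subexponential size.

*MSC:* Primary 62J07; secondary 62J05, 60G15.

## 1. Shrinkage and Perturbation

Perturbing the data is an established way to assess a regression procedure. Breiman [1] used it to study the instability of model selection, and Luo, Stefanski and Boos [2] tuned variable selection by adding noise to the responses. Dustin, Clarke and Clarke [3] turned the idea into a criterion for choosing a penalty. They add $N(0,\tau^2)$ noise to the training and test responses and plot the test error against $\tau$. They expect this *instability curve* to increase and treat a decrease as evidence against the predictor. Marked decreases do occur in their simulations with $p>n$. This raises the question of which falls a convex shrinkage method can actually produce.

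To state it, let $Y=X\beta^*+\epsilon$, where $X$ is $n\times p$, its rows have covariance $\Sigma$, and the errors have variance $\sigma^2$. Let $Y_\tau=Y+\tau Z$ with $Z$ standard normal. For a penalty $f$, which includes the decay parameter, put

$$\hat\beta_\tau\in\arg\min_\beta\ \frac1{2n}\|Y_\tau-X\beta\|^2+f(\beta).\tag{1.1}$$

As the test set grows, the instability of [3] becomes

$$S_f(\tau)=\left\{\sigma^2+\tau^2+(\hat\beta_\tau-\beta^*)^T\Sigma(\hat\beta_\tau-\beta^*)\right\}^{1/2}.\tag{1.2}$$

We seek the smallest possible value of $S_f(\tau_1)/S_f(\tau_0)$ for $\tau_0<\tau_1$. A value below one means that noise improves the estimate by more than enough to pay for the noise added to the test responses.

That noise can help a nonlinear estimator is known in signal processing as stochastic resonance; see [4, 5]. Label noise can also lower the robust risk of a classifier [6]. Other expected monotonicities fail for convex methods, namely that of the degrees of freedom in the penalty level [7] and that of the risk in the constraint set [8].

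For Gaussian designs, the risk of a given penalty is described by fixed point equations [9, 10], and Celentano and Montanari [11] bound the best risk over symmetric convex penalties. Closest to our question, Han [12] establishes monotonicity properties in the noise level for correctly specified convex constraints in the sequence model, and uses them to find the risk under Gaussian designs. We know of no earlier threshold or sharp bound for the effect of noise on (1.2) over all convex penalties.

Our results assume normal covariates and errors, and a nonrandom convex penalty with a unique minimizer. The lower bounds are informative when $n$ is large and $S_f/\sigma$ is bounded.

The first contribution is a lower bound $\kappa(p/n)$ for the ratio, uniform in $f$, $\beta^*$ and $\Sigma$. It equals $1$ exactly when $p/n\le4/5$, exceeds $0.9026$ for $p\le n$, and equals $1/2$ for $p>n$.

The second is that $\kappa$ cannot be improved. It is approached by norm penalties with independent covariates, and by the LASSO with a suitable singular covariance.

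The third concerns tuning. When $p\le n$, a simple data-driven rule removes all falls. When $p/n\to\phi>1$, a fit to perturbed data can have almost half the error of the best fit to the original data over a large grid of decay parameters.

Sec. 2 states the bound and its sharpness, and Sec. 3 treats tuning. Sec. 4 collects the consequences for reading instability curves, and Sec. 5 discusses limitations. The proofs form the Supplement, Sec. 6.

## 2. Theoretical Results

The proofs use the convex Gaussian min-max theorem [13], which builds on work of Gordon [14] and Stojnic [15]. We also borrow from Chatterjee [16] the device of locating an estimation error through a concave function of the radius.

### 2.1. The Worst-Case Ratio

Three conditions are in force throughout.

**Condition 1.** The rows of $X$ are IID $N(0,\Sigma)$. If $\Sigma$ is singular, $p$ denotes its rank in the results below.

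**Condition 2.** The vectors $\epsilon\sim N(0,\sigma^2I_n)$, with $\sigma>0$, and $Z\sim N(0,I_n)$ are independent of each other and of $X$.

**Condition 3.** The penalty $f$ is nonrandom, real valued and convex, and has a unique minimizer.

Condition 3 covers ridge regression, the LASSO, the elastic net, all norms, and the polynomial penalties of [3] with fixed weights and centers. The estimator (1.1) need not be unique, and our statements hold for every choice of minimizer.

Fix $\phi>0$. Call $(\gamma_0,\gamma_1)$ *admissible* if $(1-\phi)_+<\gamma_0<\gamma_1<1$. Write $c_i=1-\gamma_i$ and $m_i=\gamma_i(\phi-c_i)$, and define

$$t_\phi(\gamma_0,\gamma_1)=\frac{m_0c_1+m_1c_0+(\gamma_1-\gamma_0)\sqrt{\phi\,(m_1+c_1\gamma_0^2)}}{2m_1c_1},\qquad \kappa(\phi)=\min\{1,\ \inf t_\phi\},\tag{2.1}$$

where the infimum is over admissible pairs. Informally, $c_i$ is the number of degrees of freedom used at $\tau_i$, divided by $n$.

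**Theorem 2.1 (Lower Bound).** *For every $\eta\in(0,1)$ there are $C,c>0$, depending only on $\eta$, with the following property. Under Conditions 1–3, for all $n$, $p$ and $0\le\tau_0<\tau_1$, with probability at least $1-Ce^{-cn}$,*

$$\frac{S_f(\tau_1)}{S_f(\tau_0)}\ \ge\ \kappa(p/n)-\eta\,\frac{S_f(\tau_1)}{\sigma}.\tag{2.2}$$

So, along any sequence of problems in which $S_f(\tau_1)/\sigma$ is bounded in probability, the ratio is at least $\kappa(p/n)-o_P(1)$. The proof is in Sec. 6.3.

**Theorem 2.2 (Three Regimes).** *The function $\kappa$ is nonincreasing, and*

1. *$\kappa(\phi)=1$ for $\phi\le4/5$;*
2. *$0.9026<\kappa(\phi)<1$ for $4/5<\phi\le1$, with*
$$\kappa(1)=\min_{0\le u\le1}\tfrac12\left\{1+u^2+(1-u)\sqrt{1+u^2}\right\}<0.9028;$$
3. *$\kappa(\phi)=1/2$ for $\phi>1$.*

The proof is in Sec. 6.5.

### 2.2. Penalties That Approach the Bound

**Theorem 2.3 (Sharpness).** *Let $p/n\to\phi$ and $\kappa(\phi)<t<1$. With $\Sigma=I$, there are fixed $\sigma,\tau>0$, vectors $\beta^*$ with two nonzero entries, and norms $f$ such that $S_f(0)\to1$ and $S_f(\tau)\to t$ in probability.*

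Each of these norms is the maximum of two weighted group LASSO norms. Together, the three theorems identify $\kappa(\phi)$ as the exact worst-case ratio for $p=\lfloor\phi n\rfloor$ when $S_f/\sigma$ is bounded.

**Corollary 2.1.** *The limits in Theorem 2.3 also occur for the LASSO, $f=\|\cdot\|_1$, with suitable $\beta^*$ and singular covariances $\Sigma$ of rank $\lfloor\phi n\rfloor$.*

In the corollary the covariates are not standardized, and we do not bound their number. Both proofs are in Sec. 6.4.

## 3. Optimizing Over the Decay Parameter

In practice the penalty is selected again at each $\tau$. The lower bound survives optimal selection from a list.

**Corollary 3.1.** *Let $f_1,\dots,f_M$ satisfy Condition 3. Then (2.2) holds for the curve $S^*(\tau)=\min_jS_{f_j}(\tau)$ with probability at least $1-MCe^{-cn}$.*

*Proof.* Take a union bound. If $j$ is optimal at $\tau_1$, then $S^*(\tau_1)/S^*(\tau_0)\ge S_{f_j}(\tau_1)/S_{f_j}(\tau_0)$. ∎

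For $p\le n$ one can do better. As in the square-root and scaled LASSO [17, 18], minimize

$$n^{-1/2}\|Y_\tau-X\beta\|+f(\beta),\tag{3.1}$$

and let $\tilde S_f$ be the resulting curve (1.2). When its residual is nonzero, this estimator solves (1.1) with $f$ multiplied by the root mean squared residual.

**Theorem 3.1.** *Under Conditions 1–3 with $p\le n$, Theorem 2.1 holds for $\tilde S_f$ with $\kappa(p/n)$ replaced by $1$.*

For $p>n$, tuning may not help at all.

**Theorem 3.2.** *Let $p/n\to\phi>1$ and $1/2<t<1$. With $\Sigma=I$, there are fixed $\sigma,\tau>0$, vectors $\beta^*$ with one nonzero entry, and penalties $f$ satisfying Condition 3 such that $S_f(\tau)\to t$ in probability, while*

$$\min_{\lambda\in\Lambda_n}S_{\lambda f}(0)\ge1-o_P(1)$$

*for all nonrandom grids $\Lambda_n\subset(0,\infty)$ with $\log|\Lambda_n|=o(n)$.*

These two theorems are proved in Sec. 6.6.

## 4. Summary Table and Recommendations

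Table 1 lists the regimes and places the designs of [3], which have $p=100$, among them. The last column is only for orientation, since the theorems give no numerical guarantee at those sample sizes.

| $p/n$ | Worst fall under (1.1) | Falls under (3.1) | Training sizes in [3] |
|---|---|---|---|
| $(0,4/5]$ | none | none | 350 |
| $(4/5,1]$ | positive, below 9.74% | none | 120 |
| $(1,\infty)$ | 50% | not covered | 28, 60 |

*Table 1: Large-sample falls under Conditions 1–3 with $S_f/\sigma$ bounded.*

For $p\le4n/5$, a substantial fall points to something outside these conditions, such as nonconvexity, unstable tuning or sampling variability. For $p>n$, a fall of up to one half is compatible with a convex penalty and optimal tuning on a grid, so it does not by itself reveal any of these. In the intermediate range, we recommend (3.1) if monotonicity is to serve as a diagnostic.

## 5. Discussion

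The examples suggest an informal explanation. A coefficient penalized with slope $\lambda$ is biased by about $\lambda/\gamma$, where $\gamma$ is the fraction of the sample's degrees of freedom left unused. Added noise can push the irrelevant coefficients onto a steeper part of the penalty. This releases degrees of freedom and reduces the bias of the relevant coefficient. The gain outweighs the noise only if the fit was close to interpolation. Since $\gamma\ge1-p/n$, this is impossible when $p/n$ is small.

There are three main limitations. First, we use normality of both the covariates and the errors. Second, Condition 3 excludes SCAD, MCP and weights estimated from the training data. Third, the extremal penalties for $\Sigma=I$ couple the coordinates. We have not determined the threshold for separable penalties with independent covariates, and it may exceed $4/5$.

## 6. Supplement: Proofs from Secs. 2 and 3

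### 6.1. Reduction to an Auxiliary Problem

Write $\Sigma=A^TA$ with $A$ of full row rank $p$, and set $F(w)=\min\{f(\beta):A(\beta-\beta^*)=w\}$. A finite convex function with a unique minimizer has compact sublevel sets. Hence the minimum is attained, and $F$ satisfies Condition 3 on $\mathbb R^p$.

Put $\bar\sigma^2=\sigma^2+\tau^2$ and $s(r)=\sqrt{\bar\sigma^2+r^2}$. The error $\hat w=A(\hat\beta_\tau-\beta^*)$ minimizes

$$\frac1k\left(\frac{\|G(w,\bar\sigma)\|}{\sqrt n}\right)^k+F(w),\tag{6.1}$$

where $G$ is an $n\times(p+1)$ standard normal matrix acting on the vector $(w,\bar\sigma)$. Here $k=2$ for (1.1) and $k=1$ for (3.1). The instability is $s(\|\hat w\|)$. For $\xi\in\mathbb R^p$, the *auxiliary problem* is to minimize

$$\frac1k\big(s(\|w\|)-\langle\xi,w\rangle\big)_+^k+F(w).\tag{6.2}$$

We use the following case of the convex Gaussian min-max theorem; see [13, Theorem II.1(i) and (21)], with the inner maximum over the unit ball. Let $g\sim N(0,I_n)$ and $(\xi,\xi_0)\sim N(0,I_{p+1}/n)$ be independent, and put

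$$L(w)=s(\|w\|)\|g\|/\sqrt n-\langle\xi,w\rangle-\xi_0\bar\sigma.$$

For a compact set $\mathcal D$ and a continuous function $q$ on it, let

$$U=\min_{\mathcal D}\{\|G(w,\bar\sigma)\|/\sqrt n-q(w)\},\qquad V=\min_{\mathcal D}\{L(w)_+-q(w)\}.$$

Then $\mathbb P(U<a)\le2\mathbb P(V\le a)$ for all $a$, and hence $\mathbb P(U\le0)\le2\mathbb P(V\le0)$. If $\mathcal D$ is convex and $q$ is concave, then also $\mathbb P(U>0)\le2\mathbb P(V\ge0)$.

**Lemma 1.** *Let $0<\delta\le1/9$. There are a set $\mathcal T\subset\mathbb R^p$ of $N(0,I/n)$-measure at least $1-6e^{-n\delta^2/32}$, and an event of probability at least $1-40e^{-n\delta^2/32}$, on which*

$$\left|\frac1{s(\|\hat w\|)}-\frac1{s(\|w\|)}\right|\le\frac{6\sqrt\delta}{\bar\sigma}.$$

*Here $\hat w$ is any minimizer of (6.1), and $w$ is any minimizer of (6.2) for any $\xi$ within $\delta/4$ of a point of $\mathcal T$.*

*Proof.* **Step 1.** We choose a critical level of the objective. For $\nu>\min F$, let $K_\nu=\{F\le\nu\}$ and $q_\nu=\{k(\nu-F)\}^{1/k}$ on $K_\nu$. Define

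$$\Phi_\nu(r,\xi)=\max\{\langle\xi,w\rangle+q_\nu(w):w\in K_\nu,\ \|w\|\le r\},$$

with $\max\emptyset=-\infty$. This is jointly concave in $(\nu,r)$, nondecreasing and right continuous in $r$, and $r$-Lipschitz in $\xi$ where finite. Let $\bar\Phi_\nu(r)$ be its mean under $\xi\sim N(0,I/n)$.

The function $\mu(\nu)=\max_{r\ge0}\{\bar\Phi_\nu(r)-(1+\delta)s(r)\}$ is finite and concave, hence continuous. As $\nu\downarrow\min F$, the set $K_\nu$ shrinks to a point, so $\sup_r\bar\Phi_\nu(r)\to0$ and $\mu(\nu)$ becomes negative. As $\nu\to\infty$, $\bar\Phi_\nu(0)\to\infty$. We may therefore fix $\nu$ with $\mu(\nu)=0$ and drop it from the notation.

Let $r^*$ attain the maximum. The concave function $\bar\Phi$ touches $(1+\delta)s$ from below at $r^*$, so it lies below the tangent line there. With $\theta(r)=\arctan(r/\bar\sigma)$ and $\theta^*=\theta(r^*)$, this reads

$$\bar\Phi(r)\le(1+\delta)\,s(r)\cos(\theta(r)-\theta^*).$$

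Define $r_\pm$ by $\theta(r_\pm)=\theta^*\pm3\sqrt\delta$, omitting either one whose angle lies outside $[0,\pi/2)$. Since $\cos(3\sqrt\delta)\le1-4\delta$,

$$\bar\Phi(r^*)=(1+\delta)s(r^*),\qquad\bar\Phi(r_\pm)\le(1-3\delta)s(r_\pm).\tag{6.3}$$

Let $\mathcal T$ be the set of $\xi$ with $|\Phi(r,\xi)-\bar\Phi(r)|\le\delta s(r)/4$ at each of $r_-,r^*,r_+$ where $\bar\Phi$ is finite. Gaussian concentration gives the stated measure. Call $r$ *bad* if $|\theta(r)-\theta^*|\ge3\sqrt\delta$.

**Step 2.** Let $\xi$ be within $\delta/4$ of a point of $\mathcal T$. By (6.3), the concave function $\Phi(r,\xi)-s(r)$ is positive at $r^*$ and negative at $r_\pm$. It is therefore negative at every bad $r$. So (6.2) is at most $\nu$ somewhere, and exceeds $\nu$ wherever $\|w\|$ is bad. No minimizer of (6.2) has a bad norm.

**Step 3.** With probability at least $1-10e^{-n\delta^2/32}$, we have $\xi\in\mathcal T$, $|\xi_0|\le\delta/4$ and $|\|g\|/\sqrt n-1|\le\delta/4$. The concave function $\Phi(r,\xi)+\xi_0\bar\sigma-s(r)\|g\|/\sqrt n$ is then positive at $r^*$ and negative at every bad $r$.

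Negativity gives $V>0$ for $\mathcal D=\{w\in K:\|w\|\text{ is bad}\}$. Positivity gives $w\in K$ with $L(w)<q(w)$. Moving $w$ slightly toward the minimizer of $F$ keeps this inequality and ensures $q(w)>0$. Thus $V<0$ for $\mathcal D=K$.

Apply the min-max theorem to these two sets. With probability at least $1-40e^{-n\delta^2/32}$, (6.1) is at most $\nu$ somewhere and exceeds $\nu$ wherever $\|w\|$ is bad. Then $\|\hat w\|$ is not bad. The lemma follows because $\bar\sigma/s(r)=\cos\theta(r)$. ∎

### 6.2. Comparing Two Noise Levels

Take $k=2$, fix $\xi$, and let $0<\sigma_0<\sigma_1$. Let $w_i$ minimize (6.2) with $\bar\sigma=\sigma_i$, and put

$$r_i=\|w_i\|,\quad S_i=\sqrt{\sigma_i^2+r_i^2},\quad b_i=(S_i-\langle\xi,w_i\rangle)_+,\quad\gamma_i=b_i/S_i.$$

The necessary and sufficient condition for optimality is

$$b_i\xi-\gamma_iw_i\in\partial F(w_i).\tag{6.4}$$

Write $\Delta=\gamma_1-\gamma_0$. For an admissible pair, consider the strictly convex quadratic

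$$Q(y)=(m_0-m_1y)(c_0-c_1y)+\frac{\Delta^2(\phi-c_0^2)}{4\gamma_1}.$$

Using $m_1c_0-m_0c_1=\Delta(\phi-c_0c_1)$, its discriminant simplifies to $\Delta^2\phi(m_1+c_1\gamma_0^2)$. So $t_\phi(\gamma_0,\gamma_1)$ is its larger root.

**Lemma 2.** *Suppose $S_1<S_0$. Then:*

*(a) $S_1>S_0/2$.*

*(b) $\gamma_0<\gamma_1<1/4$.*

*(c) If $\|\xi\|^2\le\phi$ and $\gamma_0>(1-\phi)_+$, then $S_1/S_0\ge t_\phi(\gamma_0,\gamma_1)\ge\kappa(\phi)$.*

*Proof.* **Step 1.** Here $r_1<r_0$, so $w_0\ne w_1$. By (6.4) and Condition 3, $\gamma_0$ and $\gamma_1$ are not both zero. Monotonicity of $\partial F$, followed by $(y_+-y'_+)^2\le(y_+-y'_+)(y-y')$, gives

$$\langle\gamma_0w_0-\gamma_1w_1,w_0-w_1\rangle\le(b_0-b_1)\langle\xi,w_0-w_1\rangle\le(b_0-b_1)(S_0-S_1)-(b_0-b_1)^2.$$

After expanding, this becomes

$$(\gamma_0+\gamma_1)\big(S_0S_1-\langle w_0,w_1\rangle\big)+(b_0-b_1)^2\le\gamma_0\sigma_0^2+\gamma_1\sigma_1^2.\tag{6.5}$$

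It follows that $S_0(S_1-r_1)\le S_0S_1-r_0r_1\le\sigma_1^2=S_1^2-r_1^2$. Hence $S_0\le S_1+r_1<2S_1$, which is (a).

**Step 2.** Let $D=S_0-S_1$, $\rho=r_0-r_1$ and $E=b_1-b_0=\Delta S_0-\gamma_1D$. We have $\rho>D>0$, because $r_0^2-r_1^2>S_0^2-S_1^2$ and $r_0+r_1<S_0+S_1$. With $\langle w_0,w_1\rangle\le r_0r_1$, (6.5) rearranges to

$$E^2+\gamma_1(\rho^2-D^2)\le\Delta(r_0\rho-S_0D).$$

Now $2(r_0\rho-S_0D)=\sigma_1^2-\sigma_0^2+\rho^2-D^2>0$. So $\Delta\ge0$, and $\Delta=0$ would force $\gamma_0=\gamma_1=0$. Thus $\Delta>0$, and the right side is at most $\Delta S_0(\rho-D)=(E+\gamma_1D)(\rho-D)$. Therefore

$$\gamma_1\rho(\rho-D)\le E(\rho-D)-E^2\le(\rho-D)^2/4,$$

which proves (b).

**Step 3.** As (6.5) is homogeneous, take $S_0=1$ and $S_1=t$. Append a coordinate to $\xi$, and a zero to each $w_i$, so that $\|\xi\|^2=\phi$. Since $\gamma_i>0$, the component of $w_i$ along $\xi$ has length $c_iS_i/\sqrt\phi$. Let $a_i$ be the length of the orthogonal component, so that $\sigma_0^2=1-c_0^2/\phi-a_0^2$. Define

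$$R(y)=\frac{(m_0-m_1y)(c_0-c_1y)}\phi-(\gamma_0a_0-\gamma_1a_1)(a_0-a_1),$$

$$v(y)=y^2(1-c_1^2/\phi)-a_1^2,\qquad M(y)=y-a_0a_1-c_0c_1y/\phi.$$

Comparing the coefficients of $1$, $y$ and $y^2$ shows that

$$R(y)=\gamma_0\sigma_0^2+\gamma_1v(y)-(\gamma_0+\gamma_1)M(y)-(\gamma_0-\gamma_1y)^2.$$

Since $v(t)=\sigma_1^2$ and $M(t)\le t-\langle w_0,w_1\rangle$, (6.5) gives $R(t)\ge0$. Moreover,

$$y\ge0\ \text{ and }\ v(y)=\sigma_0^2\quad\Longrightarrow\quad R(y)\le0.\tag{6.6}$$

Indeed, $(\sigma_0,a_0,c_0/\sqrt\phi)$ and $(\sigma_0,a_1,c_1y/\sqrt\phi)$ then have lengths $1$ and $y$, so Cauchy–Schwarz gives $M(y)\ge\sigma_0^2$.

Because $v(0)\le0<\sigma_0^2<v(t)$, (6.6) applies to some $y<t$. Strict convexity then gives $R'(t)>0$. Finally,

$$(\gamma_0a_0-\gamma_1a_1)(a_0-a_1)\ge-\frac{\Delta^2a_0^2}{4\gamma_1}\ge-\frac{\Delta^2(\phi-c_0^2)}{4\gamma_1\phi},\tag{6.7}$$

so $Q-\phi R$ is a nonnegative constant. Thus $Q(t)\ge0$ and $Q'(t)>0$, which means $t\ge t_\phi(\gamma_0,\gamma_1)$. ∎

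### 6.3. Proof of Theorem 2.1

Let $\sigma_i^2=\sigma^2+\tau_i^2$ and $\delta=(\eta/24)^2$. Let $\mathcal T_0,\mathcal T_1$ be the sets from Lemma 1 for these two noise levels. By enlarging $C$, we may assume $n\ge n_0(\eta)$.

It suffices to find one $\xi$, within $\delta/4$ of a point of $\mathcal T_0\cap\mathcal T_1$, for which

$$\frac{\kappa(p/n)}{S_1}\le\frac1{S_0}+\frac\eta{2\sigma_0}.\tag{6.8}$$

Lemma 1 then gives $\kappa(p/n)/S_f(\tau_1)\le1/S_f(\tau_0)+\eta/\sigma$, which is (2.2). If $p>n$, then $\kappa(p/n)=1/2$ by Theorem 2.2, whose proof does not use this section. In that case (6.8) follows from Lemma 2(a).

Suppose $p\le n$ and put $\phi=\max(p/n,4/5)$, so that $\kappa(\phi)=\kappa(p/n)$. To use Lemma 2(c), we must arrange that $\gamma_0>1-\phi$.

**Step 1.** Let $\mathcal Z$ consist of the projections of $0$ onto the sublevel sets of $F$, keeping those of norm at most $2\sigma_0/\eta$. These sets are convex and nested, so

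$$\|z-z'\|^2\le\big|\|z\|^2-\|z'\|^2\big|\qquad(z,z'\in\mathcal Z).$$

Hence $\mathcal Z$ has a $(\delta\sigma_0/8)$-net with at most $1+(16/(\eta\delta))^2$ points.

Let $\zeta\sim N(0,I/n)$. At each point $z$ of the net, $\mathbb P(\langle\zeta,z\rangle>\delta\sigma_0/8)\le e^{-n\delta^2\eta^2/512}$. Also $\mathbb P(\|\zeta\|^2\le p/n)\ge1/2$. So for $n\ge n_0(\eta)$ there is $\zeta\in\mathcal T_0\cap\mathcal T_1$ with $\|\zeta\|^2\le\phi$ and $\sup_{\mathcal Z}\langle\zeta,z\rangle\le\delta\sigma_0/4$. Take $\xi=(1-\delta/4)\zeta$. Then

$$\|\xi-\zeta\|\le\delta/4,\qquad\|\xi\|^2\le\phi-\delta/3,\qquad\sup_{\mathcal Z}\langle\xi,z\rangle\le\delta\sigma_0/4.$$

**Step 2.** If $S_1\ge S_0$, (6.8) is trivial. If $S_0\ge2\sigma_0/\eta$, it follows from $1/S_1\le2/S_0$. Assume neither holds.

Since $\|\xi\|\le1$, we have $\gamma_0>0$. By (6.4), $w_0$ is the projection of $S_0\xi$ onto $\{F\le F(w_0)\}$. Let $z$ be the projection of $0$ onto this set. Then $\|z\|\le r_0$, so $z\in\mathcal Z$, and $\|w_0-z\|\le S_0\|\xi\|$. Consequently

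$$(1-\gamma_0)S_0=\langle\xi,w_0\rangle\le\langle\xi,z\rangle+S_0\|\xi\|^2\le(\delta/4+\phi-\delta/3)S_0<\phi S_0.$$

Lemma 2(c) now gives (6.8). ∎

### 6.4. Proofs of Theorem 2.3 and Corollary 2.1

**Step 1.** Choose an admissible pair with $t_\phi(\gamma_0,\gamma_1)<t$. For small $\sigma_0\ge0$, set

$$a_0=\sqrt{1-c_0^2/\phi-\sigma_0^2},\qquad a_1=\frac{\gamma_0+\gamma_1}{2\gamma_1}\,a_0,\qquad\sigma_1^2=v(t),$$

with $R$ and $v$ as in Sec. 6.2. At $\sigma_0=0$, both inequalities in (6.7) are equalities, so $\phi R=Q$ and $R(t)>0$. By (6.6), the positive zero of $v$ is then at most $t_\phi<t$, so $v(t)>0$. By continuity, we can fix $\sigma_0>0$ with $R(t)>0$ and $\sigma_1>\sigma_0$.

Put $S_0=1$, $S_1=t$ and $x_i=c_iS_i/\sqrt\phi$, so that $S_i^2=\sigma_i^2+a_i^2+x_i^2$. For $B>a_0$, define the planar vectors

$$\pi_i=(B-a_i,\ x_i),\qquad h_i=(\gamma_ia_i,\ m_iS_i/\sqrt\phi).$$

Their entries are positive, and

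$$\langle h_1-h_0,\pi_1-\pi_0\rangle=R(t)>0.\tag{6.9}$$

**Step 2.** We use the standard interpolation of monotone data by a maximum of affine functions. By (6.9), there are $d_0,d_1>0$ with

$$\langle h_1-h_0,\pi_0\rangle<d_0-d_1<\langle h_1-h_0,\pi_1\rangle.$$

For a large constant $T$, take $\beta^*=(B,T,0,\dots,0)$ and the norm

$$f(\beta)=\max_{i=0,1}\left\{\big\langle h_i,(|\beta_1|,\|\beta_{3:p}\|)\big\rangle+d_i|\beta_2|/T\right\}.$$

Let $\varepsilon_i=d_i/(T\gamma_i)$ and $\tilde\sigma_i^2=\sigma_i^2-\varepsilon_i^2$. For a unit vector $e\in\mathbb R^{p-2}$, put $\xi=(0,0,\sqrt\phi\,e)$ and $w_i=(-a_i,-\varepsilon_i,x_ie)$.

For $T$ large, $0<\tilde\sigma_0<\tilde\sigma_1$, and only the $i$th term of the maximum is active at $\beta^*+w_i$. We have $\tilde\sigma_i^2+\|w_i\|^2=S_i^2$ and $S_i-\langle\xi,w_i\rangle=\gamma_iS_i$. Furthermore,

$$\nabla f(\beta^*+w_i)=\big(\gamma_ia_i,\ \gamma_i\varepsilon_i,\ m_iS_ie/\sqrt\phi\big)=\gamma_iS_i\xi-\gamma_iw_i.$$

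This is (6.4), so $w_i$ solves the auxiliary problem at noise level $\tilde\sigma_i$.

**Step 3.** Take $\sigma=\tilde\sigma_0$ and $\tau^2=\tilde\sigma_1^2-\tilde\sigma_0^2$, and fix $\delta$. With probability tending to one, a $N(0,I/n)$ vector is within $\delta/4$ of some vector $(0,0,\sqrt\phi\,e)$. So for large $n$, each of the two sets from Lemma 1 contains such a point. Applying the lemma and letting $\delta\downarrow0$ gives $S_f(0)\to1$ and $S_f(\tau)\to t$. ∎

*Proof of Corollary 2.1.* Fix $n$, and let the columns of $A$ form an $\varepsilon$-net, in the norm $f$, of the unit sphere of $f$. By the triangle inequality and successive approximation, $f_A(w)=\min\{\|\beta\|_1:A\beta=w\}$ satisfies $f\le f_A\le f/(1-\varepsilon)$.

The LASSO on the covariates $A^Tx$, with $x\sim N(0,I_p)$, gives the same predictions as the penalty $f_A$ on $x$. For fixed data, the minimizers for $f_A$ stay bounded as $\varepsilon\to0$, and their limit points are minimizers for $f$. So we can choose $\varepsilon=\varepsilon_n$ such that, with probability at least $1-1/n$ and at both noise levels, each minimizer for $f_A$ is within $1/n$ of one for $f$. ∎

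### 6.5. Proof of Theorem 2.2

**Step 1.** For each $t\in(\kappa(\phi),1)$, Steps 1 and 2 of Sec. 6.4 give an auxiliary problem with $S_1/S_0=t$, $\|\xi\|^2=\phi$ and $\gamma_0>(1-\phi)_+$. Lemma 2(a) gives $t>1/2$. Lemma 2(c) gives $t\ge\kappa(\phi')$ for every $\phi'\ge\phi$. So $\kappa$ is nonincreasing and at least $1/2$.

For $\phi>1$, letting $\gamma_0\downarrow0$ in (2.1) gives $(1+\gamma_1\sqrt{\phi/m_1})/(2c_1)$. This tends to $1/2$ as $\gamma_1\downarrow0$, which proves part 3.

**Step 2.** Let $\phi<1$ and $\alpha=1-\phi$. Then

$$\frac{4\gamma_1Q(1)}{\Delta^2}=2\gamma_0-\gamma_0^2-\alpha-4\gamma_1(\gamma_0+\gamma_1-\alpha)<(2\gamma_0-\alpha)(1-4\gamma_0)-\gamma_0^2.$$

Suppose $\phi\le4/5$, so that $\gamma_0>\alpha\ge1/5$. The last expression is negative if $\gamma_0\ge1/4$. Otherwise it is at most

$$(2\gamma_0-\tfrac15)(1-4\gamma_0)-\gamma_0^2=-\tfrac15(9\gamma_0-1)(5\gamma_0-1)<0.$$

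Hence $Q(1)<0$ and $t_\phi>1$ for all admissible pairs. This proves part 1.

If $4/5<\phi<1$, take $\gamma_0=\alpha$ and let $\gamma_1\downarrow\alpha$. Then $Q(1)/\Delta^2\to(5\phi-4)/4>0$. Since $m_0=0$, the vertex of $Q$ is at $c_0/(2c_1)$, which tends to $1/2$. So $t_\phi<1$ for $\gamma_1$ near $\alpha$, and by continuity also for some admissible pair. Thus $\kappa(\phi)<1$.

**Step 3.** Let $\phi=1$, $\gamma_1=\gamma$ and $\gamma_0=u\gamma$. Then

$$\frac{Q(y)}{\gamma^2}=\left[y^2-(1+u^2)y+\frac{u(1+u^2)}2\right]-\gamma\left[(y-u^2)(y-u)+\frac{u^2(1-u)^2}4\right].$$

The larger root of the first bracket is $y(u)=\frac12\{1+u^2+(1-u)\sqrt{1+u^2}\}\ge u$. The second bracket is nonnegative there. So $t_1(u\gamma,\gamma)\ge y(u)$, with convergence as $\gamma\to0$. This proves the formula for $\kappa(1)$.

By Cauchy–Schwarz, $\sqrt{1+u^2}\ge(12+5u)/13$. Therefore

$$y(u)\ge\frac{25-7u+8u^2}{26}\ge\frac{751}{832}>0.9026,\qquad y(5/12)=\frac{65}{72}<0.9028.$$

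Monotonicity of $\kappa$ completes part 2. ∎

### 6.6. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Follow Sec. 6.3 with $k=1$, choosing $\xi\in\mathcal T_0\cap\mathcal T_1$ with $\|\xi\|\le1$. The positive part in (6.2) is then inactive. Comparing $w_0$ and $w_1$ in both auxiliary problems and adding the two inequalities gives $J(r_1)\le J(r_0)$, where

$$J(r)=\sqrt{\sigma_1^2+r^2}-\sqrt{\sigma_0^2+r^2}.$$

Since $J$ is strictly decreasing, $r_1\ge r_0$ and $S_1>S_0$. So (6.8) holds with $\kappa$ replaced by $1$. ∎

*Proof of Theorem 3.2.* **Step 1.** Take $\gamma_0=0$ and $\gamma_1$ so small that $t_\phi(0,\gamma_1)<t$. As $\phi>1$, Step 1 of Sec. 6.4 still applies, except that now $h_0=0$. It gives $x_0=1/\sqrt\phi$ and $\langle h_1,\pi_1-\pi_0\rangle>0$. Choose $B$ so that $u_0=B-a_0\ge x_0^2/a_0$, and define

$$N(u,x)=\max(u/u_0,\ x/x_0),\qquad\ell(\pi)=1+T\langle h_1,\pi-\pi_0\rangle.$$

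Take $T$ so large that $\ell(0)\le0$ and $\ell(\pi_1)>N(\pi_1)$. Let $H=\max(N,\ell)$ and

$$f(\beta)=H(|\beta_1|,\|\beta_{2:p}\|)/T,\qquad\beta^*=(B,0,\dots,0).$$

This $f$ is convex with unique minimizer $0$. Put $\sigma=\sigma_0$, $\tau^2=\sigma_1^2-\sigma_0^2$ and $\xi=(0,\sqrt\phi\,e)$ for a unit vector $e$. At noise level $\sigma_1$, the vector $w_1=(-a_1,x_1e)$ satisfies (6.4) as before. Hence $S_f(\tau)\to t$.

**Step 2.** Let $w$ solve the auxiliary problem at noise level $\sigma_0$ with penalty $\lambda f$, for any $\lambda>0$. The point $(-a_0,x_0e)$ has zero loss and $H=1$. So the value $y$ of $H$ at $w$ lies in $[0,1]$.

On $\{N\le y\}$, the function $s(\|w\|)-\langle\xi,w\rangle$ is uniquely minimized at

$$w(y)=\big(-a_0-(1-y)u_0,\ yx_0e\big).$$

To see this, note that the function increases with the absolute value of the first coordinate. The best direction for the second block is $e$, and in that direction the function decreases with the length of the block, since $\phi>1$.

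The minimum is nonnegative, because it is $0$ for $y=1$. Also $w(y)$ lies in $\{H\le y\}\subset\{N\le y\}$, since $\ell(y\pi_0)\le y$. Therefore $w=w(y)$, and

$$s(\|w\|)^2\ge\sigma_0^2+a_0^2+x_0^2+2(1-y)(a_0u_0-x_0^2)\ge1.$$

Apply Lemma 1 to each $\lambda f$ as in Step 3 of Sec. 6.4. For large $n$, with probability at least $1-40|\Lambda_n|e^{-n\delta^2/32}$, we have $1/S_{\lambda f}(0)\le1+6\sqrt\delta/\sigma$ for all $\lambda\in\Lambda_n$. Since $\delta$ is arbitrary, the theorem follows. ∎
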